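\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Zero-Suppressed Branching Programs:\\ Checking One Variable at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero-suppressed branching program, or unordered ZDD, accepts an input
when its computation path ends at a 1-sink and reads every variable of
value 1.
Morizumi proved that the class decided by nonuniform polynomial-size
programs of this kind lies between {\sf L/poly} and nonuniform
{\sf NC$^2$}, and that it becomes nonuniform {\sf NC$^1$} when the width
is bounded by a constant $w \geq 5$.
In this paper, we derive both upper bounds from a one-line identity,
which expresses a zero-suppressed program on $n$ variables through $n+1$
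deterministic programs of the same size and width.
The identity also shows that the first class is exactly {\sf L/poly},
which answers Morizumi's question.
\end{abstract}

\section{Introduction}

Minato~\cite{Mina93} introduced zero-suppressed binary decision diagrams
(ZDDs) to store families of sets compactly, and they are now a standard
topic in the theory of decision diagrams~\cite{Weg00}.
A ZDD is a branching program with an extra condition for acceptance:
the computation path must read every variable whose value is 1.
When variables may be read in any order and any number of times,
the model is called a zero-suppressed branching program.
In this paper, we give a simple way to remove the extra condition.

Nonuniform polynomial-size deterministic branching programs decide exactly
the problems in {\sf L/poly}~\cite{Cob66}.
Morizumi~\cite{Mor14,Mor16} asked whether the same holds for
zero-suppressed programs, and proved three results on nonuniform
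polynomial-size families~\cite[Theorems~4.3--4.5]{Mor16}.
Firstly, zero-suppressed programs of constant width $w \geq 5$ capture
nonuniform {\sf NC$^1$}.
Secondly, general ones capture a class between {\sf L/poly} and nonuniform
{\sf NC$^2$}; we regard this as the main theorem.
Thirdly, the zero-suppressed and deterministic read-once models are
equally powerful.

The upper bounds in the first two results are proved there by redoing
the simulation of branching programs by circuits.
Each transition is given an $n$-bit record of the variables read, and
these records are carried through the recursive composition of levels.
Such a record does not fit in logarithmic space, which is the obstacle to
{\sf L/poly} pointed out in~\cite{Mor16}.

We need no record.
For each variable of value 1, we run the program again and stop as soon as
that variable is read.
Each such run is a deterministic branching program on the original nodes
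(Lemma~\ref{lem:key}), so the classical facts on deterministic programs
apply without modification.
This proves the first two results, and improves the upper bound in
the second from nonuniform {\sf NC$^2$} to {\sf L/poly}.

Recomputing information instead of storing it is a standard technique for
logarithmic space; our contribution is to notice that it suffices here.
The easy conversion in the other direction (Lemma~\ref{lem:pad}) is
Morizumi's.
For completeness we also prove the third result.
That proof is a compact form of the known completion
argument~\cite{Weg00,Mor16,AAC24}, and we claim no new idea for it.
The survey of Amarilli et al.~\cite[Section~3.3]{AAC24} states
a polynomial-time conversion from the zero-suppressed semantics to
the ordinary one, without a read-once assumption.
It justifies this by completion, which works for read-once programs but can
fail when a variable is read twice (Section~\ref{subsec:ro}).
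We know of no earlier proof for general programs.

\section{Preliminaries} \label{sec:pre}

Let $X = \{x_1, \ldots, x_n\}$, $n \geq 1$, be the set of variables.
A {\em branching program} $G$ is a directed acyclic graph with a designated
start node, in which every sink carries 0 or 1, and every other node
carries a variable and has one outgoing 0-edge and one outgoing 1-edge.
The {\em computation path} of an input $x \in \{0,1\}^n$ begins at the start
node and follows the edges selected by $x$ until it reaches a sink.
It {\em reads} the variables on its nodes.

We associate two functions with $G$.
The value $G(x)$ is the label of the sink reached.
The value $G^z(x)$ is 1 iff $G(x) = 1$ and the computation path reads every
variable of value 1.
As a {\em deterministic} program the graph computes $G(x)$, and as
a {\em zero-suppressed} program it computes $G^z(x)$.

The {\em size} of $G$ counts its nodes.
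We say that $G$ has {\em width} $w$ if its nodes are divided into levels of
at most $w$ nodes, with every edge leading to the next level.
It is {\em read-once} if no variable occurs twice on a directed path.
{\sf L/poly} is logarithmic space with polynomial advice.
Nonuniform {\sf NC$^i$} consists of the problems with fan-in 2 circuits of
polynomial size and depth $O(\log^i n)$.

To connect programs $G$ and $H$ {\em in series}, we replace all 1-sinks of
$G$ by the start node of one copy of $H$.
(If $G$ has no 1-sink, we just keep $G$.)
As a deterministic program, the result computes $G(x) \land H(x)$, and its
size is at most the sum of the two sizes.

We use three classical facts, all about deterministic programs only.

\begin{proposition}[\cite{Cob66}] \label{prop:cob}
A problem is in {\sf L/poly} iff it has a nonuniform family of
polynomial-size deterministic branching programs.
\end{proposition}

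\begin{proposition}[\cite{Bar89}] \label{prop:bar}
Every problem in nonuniform {\sf NC$^1$} has a nonuniform family of
polynomial-size deterministic branching programs of width 5, with all
sinks in the last level.
\end{proposition}

\begin{proposition}[cf.~\cite{Bor77,Bar89}] \label{prop:depth}
A deterministic branching program of size $s \geq 2$ has an equivalent
fan-in 2 circuit of size $s^{O(1)}$ and depth $O(\log^2 s)$.
If the program has width $w \geq 2$, the depth can be taken to be
$O(\log w \log s)$.
\end{proposition}

\begin{proof}
We recall the textbook argument.
Let $A_{uv} = 1$ iff the input selects an edge from $u$ to $v$, or $u = v$
is a sink.
Each entry of $A$ is a constant or a literal.
A sink $t$ is reached iff the $(\mathrm{start}, t)$ entry of the Boolean
power $A^s$ is 1.
For width $w$, use instead the product of the blocks of $A$ between
consecutive levels, from the level of the start node to that of $t$.
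A balanced product of at most $s$ matrices of dimensions at most $d$ has
depth $O(\log d \log s)$, where $d = s$ or $d = w$.
Finally, take the OR over all 1-sinks $t$.
\end{proof}

\section{Zero-Suppressed Branching Programs}

In this section, we treat constant-width, general, and read-once programs
in turn.

\subsection{Constant-width programs}

We begin with two lemmas, which hold for arbitrary programs.
The first is the only new step in this paper.

\begin{lemma} \label{lem:key}
Let $G$ be a branching program.
For $1 \leq i \leq n$, obtain $G_i$ from $G$ by relabeling all sinks with 0
and then turning every node labeled by $x_i$ into a 1-sink.
Then $G_i$ has the same size as $G$, it has width $w$ if $G$ does, and
\begin{equation} \label{eq:key}
G^z(x) \;=\; G(x) \land \bigwedge_{i=1}^{n} \bigl(\neg x_i \lor G_i(x)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have only changed labels and deleted edges, so the nodes and the levels
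are unchanged.
The computation path of $G_i$ follows that of $G$ and accepts at the first
node where $G$ reads $x_i$.
If there is no such node, it ends at an old sink and rejects.
Hence $G_i(x) = 1$ iff $G$ reads $x_i$ on input $x$, and
\eqref{eq:key} is the definition of $G^z$.
\end{proof}

\begin{lemma}[\cite{Mor16}] \label{lem:pad}
For every branching program $G$ of size $s$, there is a program $H$ of size
at most $s + n$ such that $H^z(x) = G(x)$ for all $x$.
If $G$ has width $w$ and all its sinks are in the last level, then $H$ has
width $w$.
\end{lemma}

\begin{proof}
Connect $G$ in series with a chain that reads $x_1, \ldots, x_n$ and accepts
whatever their values are.
Every accepting path now reads all variables, so $H^z(x) = H(x) = G(x)$.
The first node of the chain takes the place of the 1-sinks of $G$, and each
of its other $n$ nodes forms a new level.
\end{proof}

\begin{theorem} \label{thrm:const}
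Fix $w \geq 5$.
A problem has a nonuniform family of polynomial-size zero-suppressed
branching programs of width $w$ iff it is in nonuniform {\sf NC$^1$}.
\end{theorem}

\begin{proof}
The ``if'' part follows from Proposition~\ref{prop:bar} and
Lemma~\ref{lem:pad}.
Conversely, let $G$ have polynomial size and width $w$.
By Proposition~\ref{prop:depth}, the deterministic programs
$G, G_1, \ldots, G_n$ have circuits of polynomial size and depth
$O(\log n)$.
Combining them by \eqref{eq:key} adds $O(n)$ gates and depth $O(\log n)$.
\end{proof}

For polynomial size and any width $w \geq 2$, constant or not, the same
argument gives depth $O(\log w \log n)$, which is the bound
of~\cite[Lemma~4.2]{Mor16}.

\subsection{General programs}

We now prove the main theorem in a sharper form.

\begin{theorem} \label{thrm:gene}
Every zero-suppressed branching program of size $s$ on $n$ variables has
an equivalent deterministic branching program of size at most $s + n(s+2)$.
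The class of problems with nonuniform polynomial-size zero-suppressed
branching programs equals {\sf L/poly}, and in particular is contained in
nonuniform {\sf NC$^2$}.
\end{theorem}

\begin{proof}
The factor $\neg x_i \lor G_i(x)$ has a deterministic program of size $s+2$:
test $x_i$, accept if it is 0, and run $G_i$ otherwise.
By \eqref{eq:key}, connecting $G$ and these $n$ programs in series gives
a deterministic program for $G^z$ of the stated size.

Together with Lemma~\ref{lem:pad}, this shows that the two models decide
the same problems in polynomial size.
This class is {\sf L/poly} by Proposition~\ref{prop:cob}, and it is
contained in nonuniform {\sf NC$^2$} by Proposition~\ref{prop:depth}.
\end{proof}

\subsection{Read-once programs} \label{subsec:ro}

Connecting programs in series may destroy the read-once property.
Here we use completion instead, that is, we insert a test wherever
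a variable is skipped.
One construction serves both directions.

\begin{theorem} \label{thrm:ro}
A read-once branching program of size $s$ on $n$ variables, deterministic or
zero-suppressed, has an equivalent read-once program of the other kind of
size at most $s + 2ns$.
Hence nonuniform polynomial-size read-once programs of the two kinds decide
the same problems.
\end{theorem}

\begin{proof}
Let $G$ be the program, with unreachable nodes deleted.
Let $V(v)$ be the set of variables on the nodes reachable from $v$,
including $v$ itself.
If $e = (u,v)$ is an edge and $u$ is labeled by $x_i$, then
$V(v) \subseteq V(u) \setminus \{x_i\}$ because $G$ is read-once.
Put $D_e = V(u) \setminus (V(v) \cup \{x_i\})$.
Add also a formal entry edge $e_0$ into the start node, with
$D_{e_0} = X \setminus V(\mathrm{start})$.
Along a path from the entry to a sink, the sets $X, V(\mathrm{start}),
\ldots$ decrease to $\emptyset$.
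Thus the sets $D_e$ on the path are disjoint, and their union is exactly
the set of variables that the path does not read.

Insert into each edge $e$ a chain with one node for each variable in $D_e$,
and start the computation at the entry.
If both edges of every new node continue along the chain, we get a read-once
program $H$ whose computation paths read all variables, so
$H^z(x) = H(x) = G(x)$.
If instead the 1-edge of every new node goes to a common new 0-sink, we get
a read-once program $K$ which also checks that the variables not read by
$G$ are 0, so $K(x) = G^z(x)$.
Counting $e_0$, there are at most $2s-1$ edges, so we add at most
$n(2s-1) + 1 \leq 2ns$ nodes.
\end{proof}

Completion does not give Theorem~\ref{thrm:gene}, since a variable skipped
at one place may be read at another.
For example, let $n = 2$, let the start node be labeled by $x_1$, and let
its 0-edge and 1-edge lead to nodes $a$ and $b$, both labeled by $x_2$.
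Both edges of $a$ lead to $b$, and both edges of $b$ lead to a 1-sink.
Then $G^z$ is the constant 1.
The read-once completion in~\cite{AAC24}, which equalizes the sets of
variables read before each node, would insert the check $x_2 = 0$ between
the start node and $b$, and so would reject the input $(1,1)$.

\section{Conclusions and Open Problems}

The zero-suppression condition can be checked one variable at a time, and
each check is a deterministic program of the original size and width.
This gives Morizumi's two circuit upper bounds and identifies the power of
nonuniform polynomial-size zero-suppressed branching programs as
{\sf L/poly}.

For general programs, the two conversions have different costs.
Passing to the zero-suppressed model adds at most $n$ nodes, while our
conversion back multiplies the size by $O(n)$.
We do not know whether this factor is necessary.

\begin{thebibliography}{9}

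\bibitem{AAC24}
A.~Amarilli, M.~Arenas, Y.~Choi, M.~Monet, G.~Van den Broeck, and B.~Wang.
A circus of circuits: Connections between decision diagrams, circuits, and
automata. arXiv:2404.09674, 2024.

\bibitem{Bar89}
D.~A.~M. Barrington.
Bounded-width polynomial-size branching programs recognize exactly those
languages in NC$^1$.
{\em J. Comput. Syst. Sci.}, 38(1):150--164, 1989.

\bibitem{Bor77}
A.~Borodin.
On relating time and space to size and depth.
{\em SIAM J. Comput.}, 6(4):733--744, 1977.

\bibitem{Cob66}
A.~Cobham.
The recognition problem for the set of perfect squares.
In {\em Proc. of the 7th Annual Symposium on Switching and Automata Theory},
pages 78--87, 1966.

\bibitem{Mina93}
S.~Minato.
Zero-suppressed BDDs for set manipulation in combinatorial problems.
In {\em Proc. of DAC}, pages 272--277, 1993.

\bibitem{Mor14}
H.~Morizumi.
On zero-suppressed binary decision diagrams and complexity theory.
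IEICE Technical Report COMP2014-34, 2014.

\bibitem{Mor16}
H.~Morizumi.
Zero-suppressed computation: A new computation inspired by ZDDs.
arXiv:1602.08034, 2016.

\bibitem{Weg00}
I.~Wegener.
{\em Branching Programs and Binary Decision Diagrams}.
SIAM, 2000.

\end{thebibliography}

\end{document}
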